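\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{The exact threshold for strong convergence of the multipliers in the inertial alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Yang and Tang proved that an inertial alternating direction method of multipliers (ADMM) converges weakly in Hilbert spaces, and asserted that uniform convexity makes its multipliers converge strongly. We determine how much uniform convexity is needed when a saddle point exists but the constraint operator is not assumed to have closed range. Suppose that, up to constant factors, both objective functions have modulus of convexity $t^2/\kappa_1(t)$ and both conjugates have modulus $t^2/\kappa_2(t)$, where $\kappa_1,\kappa_2\geq2$ are nonincreasing. Let $\kappa=\kappa_1\kappa_2$. Under the parameter conditions of Yang and Tang, the multipliers converge strongly for all such problems and all starting points if and only if
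\[
\int_0^1\frac{dt}{t\log^2\kappa(t)}=+\infty .
\]
Thus the condition number at scale $t$ may grow like $\exp(\log^{\omega}(1/t))$ for $\omega\le 1/2$, but for no larger $\omega$. When the integral is finite, we construct one problem that serves as a counterexample for every penalty parameter, with a starting point that depends only on the constants in the parameter conditions. Both results cover the classical ADMM.

\section{Introduction}

This paper concerns the Lagrange multipliers of the two-block problem
\begin{equation}\label{problem}
\min_{u\in H_1,\,v\in H_2}\ F(u)+G(v)\qquad\textrm{s.t.}\quad Mu+Nv=b .
\end{equation}
Here $H,H_1,H_2$ are real Hilbert spaces, $F$ and $G$ are proper lower semicontinuous convex functions, $M:H_1\to H$ and $N:H_2\to H$ are bounded and linear, and $b\in H$. We write $A(u,v)=Mu+Nv$ for the constraint operator.

The ADMM of \cite{GM75,GM76} solves (\ref{problem}) by treating $F$ and $G$ in turn. Relaxation was added by Eckstein and Bertsekas \cite{EB92}, and inertia, for $N=-I$ and $b=0$, by Bo\c{t} and Csetnek \cite{BC16}. For general $M$ and $N$, Yang and Tang \cite{YT20} derived the following scheme from the inertial Douglas--Rachford algorithm of \cite{BCH15}. Given $\gamma>0$, $y^1\in H$, $v^1\in H_2$ and $p^1=0$, compute
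\begin{equation}\label{iadmm}
\left\{
\begin{aligned}
u^{k+1}&=\arg\min_u\Big\{F(u)+\langle y^k,Mu\rangle+\frac\gamma2\|Mu+Nv^k-b\|^2\Big\},\\
v^{k+1}&=\arg\min_v\Big\{G(v)+\langle y^k+\alpha_{k+1}p^k,Nv\rangle\\
&\qquad\qquad+\frac\gamma2\|N(v-v^k)+(1+\alpha_{k+1})\lambda_k(Mu^{k+1}+Nv^k-b)\|^2\Big\},\\
y^{k+1}&=y^k+\alpha_{k+1}p^k+\gamma\big[N(v^{k+1}-v^k)+(1+\alpha_{k+1})\lambda_k(Mu^{k+1}+Nv^k-b)\big],\\
p^{k+1}&=\alpha_{k+1}\big[p^k+\gamma\lambda_k(Mu^{k+1}+Nv^k-b)\big].
\end{aligned}
\right.
\end{equation}
The choice $\alpha_k=0$, $\lambda_k=1$ is the classical ADMM. Theorems 3.1 and 3.2 of \cite{YT20} give weak convergence when $M$ and $N$ are bounded below and a constraint qualification holds. Part (iv) of each theorem adds that $y^k$ converges strongly if $F^*$ or $G^*$ is uniformly convex.

For this last assertion, general operators behave differently from $N=-I$. Uniform convexity of $G^*$ controls $N^*y^k$ only, and $N^*$ need not be bounded below when $N$ is. With just one uniformly convex conjugate, the assertion is false as stated (Remark \ref{rem-or}). With two, it is true, but the constraint qualification then says precisely that $\ran A$ is closed (Remark \ref{rem-closed}). This excludes ill-posed constraints, for which a saddle point may still exist. The question is therefore which convexity assumptions force strong convergence of the multipliers for every $M$ and $N$.

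The earlier results lie on either side of this question. Davis and Yin \cite{DY17} prove linear convergence of the ADMM under strong convexity, smoothness and surjectivity of one of the operators. For gradient flows, strong convergence follows from the symmetry conditions of Bruck \cite{Bruck75} and Okochi \cite{Okochi80}. In the other direction, convergence can be only weak for gradient flows \cite{Baillon78}, the proximal point algorithm \cite{Guler91}, alternating projections \cite{Hundal04} and the Douglas--Rachford algorithm \cite{BuiC20}. Recent examples treat the Douglas--Rachford algorithm for two normal cones \cite{BLW26} and FISTA \cite{BT26}. These examples do not prescribe moduli of convexity for the objective functions and their conjugates. We know of no earlier necessary and sufficient condition on such moduli, even for the classical ADMM.

Our aim is to give this condition. Let $F,G$ have modulus $t^2/\kappa_1(t)$ and let $F^*,G^*$ have modulus $t^2/\kappa_2(t)$, up to constant factors. The product $\kappa(t)=\kappa_1(t)\kappa_2(t)$ acts as a condition number at scale $t$. Put
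\begin{equation}\label{integral}
I(\kappa)=\int_0^1\frac{dt}{t\log^2\kappa(t)} .
\end{equation}
Under parameter conditions that include those of \cite{YT20}, we prove the following. (i) If $I(\kappa)=+\infty$ and a saddle point exists, then the multipliers converge strongly for all bounded $M$ and $N$. (ii) If $I(\kappa)<+\infty$, then there is a problem with these moduli, with a unique saddle point, and with $M$ and $N$ bounded below, on which the multipliers converge only weakly from a suitable starting point. (iii) Once the constants in the parameter conditions are fixed, one starting point works for all choices of $\alpha_k$ and $\lambda_k$, including adaptive ones.

Section 2 fixes the assumptions and gives two lemmas on the iteration. Section 3 states both theorems and proves the positive one. Section 4 constructs the counterexample, and Section 5 concludes.

\section{Preliminaries}

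We use the notation of \cite{BCbook}. In particular, $\Gamma_0(H)$ is the set of proper lower semicontinuous convex functions on $H$, $\iota_Q$ is the indicator function of a set $Q$, and $\square$ is infimal convolution.

A function $\Phi\in\Gamma_0(H)$ is uniformly convex with modulus $\phi$ if $\phi$ is nondecreasing, vanishes only at $0$, and
\[
\Phi(sx+(1-s)x')+s(1-s)\phi(\|x-x'\|)\le s\Phi(x)+(1-s)\Phi(x')
\]
for all $x,x'$ in its domain and all $s\in(0,1)$. Letting $s\to1$ gives
\begin{equation}\label{subgrad}
\Phi(x')\geq\Phi(x)+\langle a,x'-x\rangle+\phi(\|x'-x\|)\qquad\text{for }a\in\partial\Phi(x).
\end{equation}
The largest modulus divided by $t^2$ is nondecreasing \cite[Proposition 3.5.1]{Zal02}. Hence every uniformly convex function has a modulus of the following form.

Throughout, $\kappa_1,\kappa_2:(0,+\infty)\to[2,+\infty)$ are nonincreasing, $\phi_i(t)=t^2/\kappa_i(t)$, $\phi_i(0)=0$, and $\kappa=\kappa_1\kappa_2$. We write $\Phi\in\mathcal C(\kappa_1,\kappa_2)$ if $\Phi\in\Gamma_0$ and, for some $c>0$, the functions $\Phi$ and $\Phi^*$ are uniformly convex with moduli $c\phi_1$ and $c\phi_2$. For bounded $\kappa$, this is the class of strongly convex functions with Lipschitz gradient. By monotonicity, for each $a>0$,
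\begin{equation}\label{series}
I(\kappa)<+\infty\quad\Longleftrightarrow\quad\sum_{j\geq1}\frac1{\log^2\kappa(2^{-aj})}<+\infty .
\end{equation}

We next recall the Douglas--Rachford form of (\ref{iadmm}) from \cite{YT20}. Set
\[
x^k=y^k+\gamma(Mu^{k+1}+Nv^k-b),\qquad r^k=y^k-x^k,\qquad z^k=y^k-\gamma(Nv^k-b),
\]
and $w^k=z^k-p^k$, $w^0=w^1$, $d^k=w^k-w^{k-1}$. The last two lines of (\ref{iadmm}) give
\begin{equation}\label{dr}
z^k=w^k+\alpha_kd^k,\qquad d^{k+1}=\alpha_kd^k-\lambda_kr^k,\qquad d^1=0 .
\end{equation}
The optimality conditions of the subproblems are
\begin{equation}\label{opt}
-M^*x^k\in\partial F(u^{k+1})\quad(k\geq1),\qquad -N^*y^k\in\partial G(v^k)\quad(k\geq2).
\end{equation}
We call the start \emph{consistent} if the second inclusion also holds for $k=1$.

The parameters may depend on the iterates. We call them \emph{admissible} if $0\le\alpha_k\le\alpha<1$, $0<\underline\lambda\le\lambda_k\le\overline\lambda<2$, and at least one of the following holds:
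\[
\text{(P1)}\quad \frac2{\overline\lambda}-1>\frac{\alpha(1+\alpha)}{(1-\alpha)^2};\qquad\qquad
\text{(P2)}\quad\sum_{k\geq1}\alpha_k\|d^k\|^2\le\Gamma<+\infty .
\]

\begin{remark}
Condition (P2) is that of \cite[Theorem 3.2]{YT20}. The online rule $\alpha_{k+1}=\min\{\alpha,k^{-2}\|d^{k+1}\|^{-2}\}$ satisfies it with $\Gamma=\pi^2/6$. Condition (P1) covers \cite[Theorem 3.1]{YT20}. There $\delta,\sigma>0$ and $\overline\lambda=2(\delta-\alpha K)/(\delta(1+K))>0$, where $K=\alpha(1+\alpha+\delta)+\sigma$. With $m=(1-\alpha)\delta-\alpha^2$ we have $\delta-\alpha K=(1+\alpha)m-\alpha\sigma$. So $m>0$ and
\[
\frac2{\overline\lambda}-1=\frac{K(\delta+\alpha)}{\delta-\alpha K}>\frac{\alpha(m+1)(m+\alpha)}{(1-\alpha)^2(1+\alpha)m}\geq\frac{\alpha(1+\alpha)}{(1-\alpha)^2},
\]
because $(m+1)(m+\alpha)\geq(1+\sqrt\alpha)^2m$.
\end{remark}

To handle the inertia we use the weights of Attouch and Cabot \cite{AC20},
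\[
\beta_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots,\qquad\text{so that}\quad\beta_k=1+\alpha_k\beta_{k+1}\in\Big[1,\frac1{1-\alpha}\Big].
\]
Let $\xi^k=w^{k-1}+\beta_kd^k$ and $\tau_k=\beta_{k+1}\lambda_k\in[\underline\lambda,2/(1-\alpha)]$. By (\ref{dr}),
\begin{equation}\label{xi}
\xi^1=w^1,\qquad\xi^{k+1}=\xi^k-\tau_kr^k,\qquad\xi^k-z^k=\alpha_k(\beta_{k+1}-1)d^k .
\end{equation}
Define $\Delta_k=(2\tau_k-\tau_k^2)\|r^k\|^2+2\tau_k\langle r^k,\xi^k-z^k\rangle$. Then, for every $\hat y\in H$,
\begin{equation}\label{expand}
\|\xi^{k+1}-\hat y\|^2=\|\xi^k-\hat y\|^2-2\tau_k\big(\langle r^k,z^k-\hat y\rangle-\|r^k\|^2\big)-\Delta_k .
\end{equation}

\begin{lemma}\label{lem-stable}
For admissible parameters there are $c_0>0$ and $\Gamma_1\geq0$, depending only on $\alpha,\underline\lambda,\overline\lambda,\Gamma$, such that
\[
\sum_{k=1}^n\Delta_k\geq c_0\sum_{k=1}^n\big(\|r^k\|^2+\|d^k\|^2\big)-\Gamma_1\qquad\text{for all }n .
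\]
\end{lemma}

\begin{proof}
Let $D_k=\|d^k\|^2$. From (\ref{dr}) and convexity of the squared norm,
\begin{equation}\label{Dk}
D_{k+1}\le\alpha_kD_k+\frac{\lambda_k^2\|r^k\|^2}{1-\alpha}.
\end{equation}
Hence $\sum_{k\le n}D_k\le4(1-\alpha)^{-2}\sum_{k\le n}\|r^k\|^2$, and it suffices to prove the bound without the terms $\|d^k\|^2$. Since $2\alpha_k\lambda_k\langle r^k,d^k\rangle=\lambda_k^2\|r^k\|^2+\alpha_k^2D_k-D_{k+1}$, we have
\begin{equation}\label{Delta}
\Delta_k=\beta_{k+1}\lambda_k(2-\lambda_k)\|r^k\|^2+\beta_{k+1}(\beta_{k+1}-1)(\alpha_k^2D_k-D_{k+1}).
\end{equation}
Under (P2), the claim follows from $\beta_{k+1}(\beta_{k+1}-1)\le\alpha_{k+1}(1-\alpha)^{-2}$.

Under (P1), put $\mu=\alpha(1+\alpha)/(1-\alpha)$ and $c=\underline\lambda^2\big(2/\overline\lambda-1-\mu/(1-\alpha)\big)>0$. By (\ref{Dk}),
\[
\lambda_k(2-\lambda_k)\|r^k\|^2\geq c\|r^k\|^2+\mu(D_{k+1}-\alpha_kD_k).
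\]
Let $E_k=\beta_k(\mu+1-\beta_k)D_k$. Using $\alpha_k\beta_{k+1}=\beta_k-1$ in (\ref{Delta}), we get
\[
\Delta_k\geq c\|r^k\|^2+E_{k+1}-E_k+\big[\mu-(\beta_k-1)(1+\alpha_k)\big]D_k .
\]
Since $\beta_k-1\le\alpha/(1-\alpha)$, both the bracket and $E_k$ are nonnegative. As $E_1=0$, summation proves the claim.
\end{proof}

Let $(u^*,v^*,y^*)$ be a saddle point of (\ref{problem}), that is, $-M^*y^*\in\partial F(u^*)$, $-N^*y^*\in\partial G(v^*)$ and $Mu^*+Nv^*=b$. Replace $F$ by $F(u^*+\cdot)-F(u^*)+\langle M^*y^*,\cdot\rangle$, do the same for $G$, and replace $b$ by $0$. This subtracts the saddle point from the iterates and preserves all moduli. Afterwards $b=0$, and $F,G,F^*,G^*$ are nonnegative and vanish at $0$. We call such a problem \emph{normalized}, and for it we set
\[
f=\gamma F^*\circ(-M^*),\qquad g=\gamma G^*\circ(-N^*),\qquad\pi_k=\gamma F(u^{k+1})+\gamma G(v^k)+f(x^k)+g(y^k).
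\]

\begin{lemma}\label{lem-basic}
Let the problem be normalized. For $k\geq2$, and also for $k=1$ if the start is consistent,
\begin{align}
\langle r^k,z^k-\hat y\rangle&\geq\|r^k\|^2+f(x^k)+g(y^k)-(f+g)(\hat y)\qquad\text{for all }\hat y\in H,\label{anchor}\\
\|\xi^{k+1}\|^2&=\|\xi^k\|^2-2\tau_k\pi_k-\Delta_k .\label{energy}
\end{align}
\end{lemma}

\begin{proof}
The definitions of $x^k$, $r^k$ and $z^k$ give
\[
\langle r^k,z^k-\hat y\rangle=\|r^k\|^2+\langle-\gamma Mu^{k+1},x^k-\hat y\rangle+\langle-\gamma Nv^k,y^k-\hat y\rangle .
\]
By (\ref{opt}), $-\gamma Mu^{k+1}\in\partial f(x^k)$ and $-\gamma Nv^k\in\partial g(y^k)$, which yields (\ref{anchor}). For $\hat y=0$, the last two inner products add up to $\pi_k$ by the Fenchel--Young equality. Then (\ref{energy}) follows from (\ref{expand}).
\end{proof}

\section{The threshold for strong convergence of the multipliers}

We now state the two main results. In both, $F$ and $G$ are uniformly convex, so the subproblems in (\ref{iadmm}) have unique solutions.

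\begin{theorem}\label{thm-pos}
Let $F,G\in\mathcal C(\kappa_1,\kappa_2)$, let $M$ and $N$ be bounded, and assume that (\ref{problem}) has a saddle point. Run (\ref{iadmm}) from any $(y^1,v^1)$, with any $\gamma>0$ and admissible parameters. Then there is a saddle point $(u^*,v^*,y^*)$ such that:

{\rm(i)} $(u^k,v^k)$ converges strongly to $(u^*,v^*)$, and $y^k$ converges weakly to $y^*$;

{\rm(ii)} if $I(\kappa)=+\infty$, then $y^k$ converges strongly to $y^*$.
\end{theorem}

\begin{theorem}\label{thm-neg}
Suppose that $I(\kappa)<+\infty$. There is a problem (\ref{problem}) with $H_1=H_2=\ell^2$ and $H=\ell^2\times\ell^2$ such that:

{\rm(i)} $F=G\in\mathcal C(\kappa_1,\kappa_2)$, $\|Mu\|\geq\|u\|$ and $\|Nv\|\geq\|v\|$ for all $u,v$, and $(0,0,0)$ is the only saddle point;

{\rm(ii)} for every $\gamma>0$ and all constants $\alpha,\underline\lambda,\overline\lambda,\Gamma$, there is a consistent start $(y^1,v^1)$ from which every run of (\ref{iadmm}) that is admissible with these constants satisfies
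\[
y^k\rightharpoonup0\qquad\text{and}\qquad\liminf_{k\to+\infty}\|y^k\|\geq1 .
\]
\end{theorem}

Theorem \ref{thm-neg} is proved in Section 4. The proof of Theorem \ref{thm-pos} looks at the iterates at times of order $2^j$. Over the relevant indices $j$, the displacements between consecutive such times are square summable. If convergence is only weak, however, the iterates must move a fixed distance within about $\log\kappa(2^{-j})$ doublings of time. Comparing these two facts produces (\ref{integral}). The inner product estimate in Step 2 follows an idea used by Jones \cite{Jones87} for projection pursuit.

\begin{proof}[Proof of Theorem \ref{thm-pos}]
Adding an element of $\ker A^*$ to the multiplier of a saddle point gives another saddle point. We may therefore choose one with $y^1-y^*\in\overline{\ran A}$, and we normalize the problem at it. Then all $\xi^k$ and $y^k$ lie in $\overline{\ran A}$. Below, $C$ denotes constants that may depend on the problem and the run, but not on any index.

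(i) By Lemma \ref{lem-stable} and (\ref{energy}), the sequence $\xi^k$ is bounded and
\[
\varepsilon_k=\pi_k+\|r^k\|^2+\|d^k\|^2\qquad(k\geq2)
\]
is summable. As $|\Delta_k|\le C\varepsilon_k$, the limit $\rho=\lim_k\|\xi^k\|$ exists.

Let $K_j=\kappa(2^{-j})$, which is nondecreasing in $j$. Considering $t\le2^{-j}$ and $t>2^{-j}$ separately shows that
\begin{equation}\label{slack}
t^2\le4^{-j}+K_j\phi_i(t)\qquad(t\geq0,\ i=1,2).
\end{equation}
Put
\[
s_k=\|u^{k+1}\|^2+\|v^k\|^2+\|M^*x^k\|^2+\|N^*y^k\|^2+\|r^k\|^2+\|d^k\|^2 .
\]
We apply (\ref{subgrad}) to $F,G,F^*,G^*$ at their minimizer $0$, and then use (\ref{slack}). This gives the first of the inequalities
\begin{equation}\label{sk}
s_k\le C(4^{-j}+K_j\varepsilon_k),\qquad\|\xi^k-y^k\|^2+\|A^*\xi^k\|^2\le Cs_k\qquad(j\geq1,\ k\geq2).
\end{equation}
The second follows from (\ref{xi}), $z^k-y^k=-\gamma Nv^k$ and $y^k-x^k=r^k$. Letting $k\to+\infty$ and then $j\to+\infty$, we obtain $s_k\to0$. Thus $u^k$, $v^k$, $\xi^k-y^k$ and $A^*\xi^k$ converge strongly to $0$. Since $\xi^k$ is bounded and lies in $\overline{\ran A}$, it converges weakly to $0$, and so does $y^k$.

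(ii) We assume that $\rho>0$ and prove that $I(\kappa)<+\infty$. For $j\geq1$ let
\[
n=2^j,\qquad l=\lceil\sqrt n\,\rceil,\qquad P_j=\sum_{k=n}^{4n}\varepsilon_k .
\]
The sequence $P_j$ is summable. By averaging over $n\le m<2n$, we can choose $m=m_j$ in this range with
\begin{equation}\label{good}
\varepsilon_m+\frac1l\sum_{k=m}^{m+l-1}\varepsilon_k\le\frac{2P_j}n .
\end{equation}
Set $\zeta_j=\xi^{m_j}$.

\emph{Step 1.} We show that
\begin{equation}\label{slow}
\|\zeta_{j+1}-\zeta_j\|^2\le C\big(P_j+K_j^22^{-j/4}\big).
\end{equation}
Fix $j$ and write $K=K_j$. By (\ref{expand}) and (\ref{anchor}), for $k\geq2$ and any $\hat y\in H$,
\begin{equation}\label{drift}
\|\xi^{k+1}-\hat y\|^2\le\|\xi^k-\hat y\|^2+C\big((f+g)(\hat y)+\varepsilon_k\big).
\end{equation}
We look for a point $\hat y$ near $\xi^m$ at which $f+g$ is small. By (\ref{subgrad}), (\ref{opt}) and (\ref{slack}), for all $u$,
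\[
F(u)\geq F(u^{k+1})-\langle M^*x^k,u-u^{k+1}\rangle+\frac cK\big(\|u-u^{k+1}\|^2-n^{-2}\big).
\]
Taking conjugates gives, for every $e\in H$,
\begin{equation}\label{smooth}
f(x^k+e)\le f(x^k)+C\big(\sqrt{s_k}\,\|e\|+K\|e\|^2+n^{-2}\big).
\end{equation}

First take $k=m$ and $e=r^m$. By (\ref{good}) and (\ref{sk}), $\|r^m\|^2\le\varepsilon_m\le C/n$ and $s_m\le CK/n$. Therefore $(f+g)(y^m)\le CK/n$ and $\|\xi^m-y^m\|^2\le CK/n$. Summing (\ref{drift}) with $\hat y=y^m$ and using (\ref{good}), we find
\begin{equation}\label{crude}
\|\xi^k-\xi^m\|^2\le CKn^{-1/2}\qquad(m\le k\le m+l).
\end{equation}

Now let a bar denote the mean over $m\le k<m+l$ with weights proportional to $\tau_k$. Then $\bar\varepsilon\le CP_j/n$ and $\bar s\le CK/n$. By (\ref{xi}), (\ref{crude}) and (\ref{sk}),
\[
\|\bar r\|\le\frac{\|\xi^{m+l}-\xi^m\|}{\underline\lambda\,l}\le C\sqrt K\,n^{-3/4},\qquad\|\xi^m-\bar y\|^2\le CKn^{-1/2}.
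\]
The point $\bar y$ is also the mean of the points $x^k+\bar r$. Jensen's inequality and (\ref{smooth}) with $e=\bar r$ give
\[
(f+g)(\bar y)\le\bar\varepsilon+C\big(\sqrt{\bar s}\,\|\bar r\|+K\|\bar r\|^2+n^{-2}\big)\le\frac Cn\big(P_j+K^2n^{-1/4}\big).
\]
Summing (\ref{drift}) again, now with $\hat y=\bar y$, yields $\|\xi^k-\bar y\|^2\le C(P_j+K^2n^{-1/4})$ for $m\le k\le4n$. This range contains $m_j$ and $m_{j+1}$, so (\ref{slow}) holds.

\emph{Step 2.} We show that
\begin{equation}\label{orth}
|\langle\zeta_i-\xi^2,\zeta_j\rangle|\le C_1K_j2^{-(j-i)/2}\qquad(1\le i\le j)
\end{equation}
for some constant $C_1$. By (\ref{xi}), $\zeta_i-\xi^2=\gamma AU_i$, where $U_i=\sum_{k=2}^{m_i-1}\tau_k(u^{k+1},v^k)$. The Cauchy--Schwarz inequality and (\ref{sk}) give
\[
\|U_i\|^2\le C2^i\sum_{k=2}^{m_i-1}s_k\le C2^iK_i .
\]
Also $\|A^*\zeta_j\|^2\le Cs_{m_j}\le CK_j2^{-j}$. Since $K_i\le K_j$, this proves (\ref{orth}).

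\emph{Step 3.} Fix $B\geq16$ with $C_12^{1-B/2}\le\rho^2/4$, and let $L_j=\lceil B\log_2K_j\rceil$. Consider a large $j$ with $L_j\le j/2$. For $i=j-L_j$, the right side of (\ref{orth}) is at most $\rho^2/4$. Moreover, $\langle\xi^2,\zeta_j\rangle\to0$ and $\|\zeta_j\|\to\rho$. Hence $\langle\zeta_j-\zeta_{j-L_j},\zeta_j\rangle\geq\rho^2/2$, and so
\[
\|\zeta_j-\zeta_{j-L_j}\|\geq\rho/3 .
\]
For $j-L_j\le i<j$ we have $K_i^2\le K_j^2\le2^{j/16}\le2^{i/8}$. By (\ref{slow}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{window}
\frac1{L_j^2}\le\frac C{L_j}\sum_{i=j-L_j}^{j-1}\big(P_i+2^{-i/8}\big).
\end{equation}

It remains to sum over $j$. The indices with $L_j>j/2$ contribute a finite amount to $\sum_jL_j^{-2}$. Since $L_j$ is nondecreasing, each set $\mathcal J_\nu=\{j:2^\nu\le L_j<2^{\nu+1}\}$, $\nu\geq0$, is an interval of integers. Its first $2^{\nu+1}$ elements contribute at most $2^{1-\nu}$, which is summable in $\nu$. For every other $j\in\mathcal J_\nu$, the sum in (\ref{window}) runs over a subset of $\mathcal J_\nu$. A given $i\in\mathcal J_\nu$ occurs in at most $2^{\nu+1}$ of these sums, each time with a factor $1/L_j\le2^{-\nu}$. Consequently
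\[
\sum_j\frac1{L_j^2}\le C+C\sum_i\big(P_i+2^{-i/8}\big)<+\infty .
\]
By (\ref{series}), $I(\kappa)<+\infty$. Thus $I(\kappa)=+\infty$ forces $\rho=0$, and then $y^k\to0$ strongly.
\end{proof}

\begin{remark}\label{rem-closed}
Suppose only that $F^*$ and $G^*$ are both uniformly convex, that $M$ and $N$ are bounded below, and that a saddle point exists. With admissible parameters and the normalization above, $\pi_k\to0$ and $r^k\to0$ still give $A^*y^k\to0$. If $\ran A$ is closed, it follows that $y^k\to0$ strongly. Here $F$ and $G$ are finite everywhere, because their conjugates are supercoercive. So the qualification $0\in\operatorname{sqri}(M\operatorname{dom}F-N\operatorname{dom}G)$ of \cite{YT20} is equivalent to closedness of $\ran A$. The problem in Theorem \ref{thm-neg} therefore has a saddle point but necessarily violates this qualification.
\end{remark}

\begin{remark}\label{rem-or}
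One uniformly convex conjugate is not enough, even under all the hypotheses of \cite[Theorem 3.1]{YT20}. G\"uler \cite{Guler91} showed that there is a function $\psi\in\Gamma_0(\ell^2)$ with an orbit of $\operatorname{prox}_\psi$ that converges weakly but not strongly. Let $Q$ be a closed ball containing this orbit. Take $H_1=\mathbb R$, $H_2=\ell^2$, $H=\mathbb R\times\ell^2$, $b=0$ and
\[
F(u)=u^2/2,\qquad G=(\psi+\iota_Q)^*,\qquad Mu=(u,0),\qquad Nv=(0,-v).
\]
Then $F^*$ is strongly convex, $F$ and $G$ are finite, and $A$ is onto. For $\gamma=1$, $\alpha_k=0$ and $\lambda_k=1$, the second component of the multiplier obeys $y^{k+1}_2=\operatorname{prox}_{\psi+\iota_Q}y_2^k$. If it starts on G\"uler's orbit, it follows that orbit.
\end{remark}

\section{The counterexample}

In this section $I(\kappa)<+\infty$, and we prove Theorem \ref{thm-neg}. As in the examples of Baillon \cite{Baillon78} and Hundal \cite{Hundal04}, the iterates are led along quarter circles from each basis vector to the next. The new task is to do this with prescribed moduli for both $F$ and $F^*$. We compare the iterates with a fixed polygon by means of the integrated Fenchel--Young gap, as in the variational principle of Brezis and Ekeland \cite{BE76}.

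\subsection{The problem}

For $i=1,2$ and $x\in\ell^2$, let
\[
\theta_i(s)=\int_0^s\frac{s-t}{\kappa_i(8t)}\,dt,\qquad\chi_i(x)=\theta_i(\|x\|).
\]
Monotonicity of $\kappa_i$ gives, for $s>0$,
\begin{equation}\label{theta}
\frac{s^2}{8\kappa_i(4s)}\le\theta_i(s)\le\frac{s^2}{\kappa_i(8s)} .
\end{equation}
Let $S$ be a bounded, injective, self-adjoint operator on $\ell^2$, and let $Q\subset\ell^2$ be a bounded closed convex set containing $0$. Both are chosen in the next subsection. Define
\begin{equation}\label{example}
\begin{gathered}
h=(\iota_Q+\chi_1)^*+\chi_2,\qquad F=G=h^*,\\
Mu=(-u,-Su),\qquad Nv=(v,-Sv),\qquad b=0 .
\end{gathered}
\end{equation}
For $y=(y_1,y_2)$ we then have
\begin{equation}\label{fg}
f(y)=\gamma h(y_1+Sy_2),\qquad g(y)=\gamma h(-y_1+Sy_2).
\end{equation}

\begin{lemma}\label{lem-class}
The problem (\ref{example}) is normalized and satisfies Theorem \ref{thm-neg}{\rm(i)}.
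\end{lemma}

\begin{proof}
Since $\theta_i'(s)/s$ is nondecreasing, $s\mapsto\theta_i(\sqrt s)$ is convex. It vanishes at $0$, so it is superadditive. The parallelogram law now gives
\[
\frac{\chi_i(x)+\chi_i(x')}2\geq\chi_i\Big(\frac{x+x'}2\Big)+\theta_i\Big(\frac{\|x-x'\|}2\Big).
\]
The gap in the convexity inequality is a concave function of the weight and vanishes at the endpoints. Hence $\chi_i$ is uniformly convex with modulus $2\theta_i(t/2)\geq t^2/(16\kappa_i(2t))$. In particular, $F^*=h$ has modulus $\phi_2/16$.

The function $s^2/2-\theta_2(s)$ is convex and nondecreasing, so $\|\cdot\|^2/2-\chi_2$ is convex. Thus $\chi_2^*$ is $1$-strongly convex \cite[Theorem 18.15]{BCbook}. Both summands of $h$ are finite and continuous, so
\begin{equation}\label{infconv}
h^*=(\iota_Q+\chi_1)\,\square\,\chi_2^*,
\end{equation}
and the infimum is attained. Decompose two points at distance $t$ optimally in (\ref{infconv}). Their first parts or their second parts are then at distance at least $t/2$. Therefore $h^*$ has modulus $\min\{t^2/(64\kappa_1(t)),t^2/8\}=\phi_1(t)/64$.

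Finally, $h\geq\chi_2\geq0$ and $h(0)=0$, so the problem is normalized and $(0,0,0)$ is a saddle point. As $S$ is injective, $(0,0)$ is the only feasible point. By (\ref{fg}), $f+g$ vanishes only at $0$, so the multiplier is unique. The lower bounds on $M$ and $N$ are immediate.
\end{proof}

\subsection{Choice of the parameters}

For $j\geq1$ let
\[
\Omega(j)=\min\Big\{j,\ \log_2\max_{i=1,2}\kappa_i(2^{-j/8})\Big\}.
\]
This sequence is nondecreasing, and $\sum_j\Omega(j)^{-2}<+\infty$ by (\ref{series}). Choose integers $J_0=J_1$ with $\Omega(J_0)\geq8$, and define
\[
W_n=\lfloor\Omega(J_{n-1})/8\rfloor,\qquad J_{n+1}=J_n+W_n\qquad(n\geq1).
\]
The $W_n$ are nondecreasing positive integers. We call the indices $J_n<j\le J_{n+1}$ \emph{stage $n$}. In this stage, $\Omega(j)\le\Omega(J_{n+1})\le16W_{n+2}$. Hence $\sum_nW_n/W_{n+2}^2<+\infty$. Expanding $W_n(1/W_n-1/W_{n+2})^2\geq0$ gives
\[
\frac1{W_n}\le\frac{W_n}{W_{n+2}^2}+2\Big(\frac1{W_n}-\frac1{W_{n+2}}\Big),
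\]
and therefore
\begin{equation}\label{sumW}
\sum_{n\geq1}\frac1{W_n}<+\infty .
\end{equation}

Let $(e_n)$ be the standard basis of $\ell^2$. Define $Se_n=\sigma_ne_n$, where $\sigma_n>0$ and, with $J=J_{n-1}$ and $W=W_n$,
\[
\sigma_n^2=
\begin{cases}
2^{-J+W}&\text{if }\kappa_2(2^{-J/8})\geq2^{8W},\\
2^{-J-3W}&\text{otherwise.}
\end{cases}
\]
In the second case, $\kappa_1(2^{-J/8})\geq2^{8W}$ by the definition of $W_n$.

\begin{lemma}\label{lem-scale}
Let $J_{n-1}<j\le J_{n+1}$. Then
\begin{equation}\label{small}
\max\{\sigma_n,\ 2^{-j}/\sigma_n\}\le2^{-J_{n-1}/4}.
\end{equation}
Moreover, for each fixed $R>0$ and all sufficiently large $n$,
\begin{equation}\label{cost}
2^j\max\{\theta_2(R\sigma_n),\ \theta_1(R2^{-j}/\sigma_n)\}\le R^22^{-W_n}.
\end{equation}
\end{lemma}

\begin{proof}
We have $W\le J/8$ and $J<j\le J+2W$. Thus $\sigma_n\le2^{-7J/16}$ and $2^{-j}/\sigma_n\le2^{-5J/16}$, which gives (\ref{small}). For large $n$ we have $8R2^{-J/4}\le2^{-J/8}$. By (\ref{theta}), the left side of (\ref{cost}) is then at most
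\[
R^2\max\Big\{\frac{2^j\sigma_n^2}{\kappa_2(2^{-J/8})},\ \frac{2^{-j}\sigma_n^{-2}}{\kappa_1(2^{-J/8})}\Big\}.
\]
In the first case of the definition of $\sigma_n$, the two fractions are at most $2^{-5W}$ and $2^{-W}$. In the second case they are at most $2^{-W}$ and $2^{-5W}$.
\end{proof}

We divide the quarter circle from $e_n$ to $e_{n+1}$ into $W_n$ equal arcs:
\[
a_j=\cos\frac{\pi(j-J_n)}{2W_n}\,e_n+\sin\frac{\pi(j-J_n)}{2W_n}\,e_{n+1}\qquad(J_n\le j\le J_{n+1}).
\]
For $j>J_1$, the lengths $\delta_j=\|a_{j-1}-a_j\|$ are nonincreasing, and $\delta_j\le2/W_n$ in stage $n$. Put
\[
q_j=2^{-j}S^{-1}(a_{j-1}-a_j),\qquad Q=\overline{\operatorname{conv}}\big(\{0\}\cup\{q_j:j>J_1\}\big).
\]
In stage $n$ only $e_n$ and $e_{n+1}$ occur, and Lemma \ref{lem-scale} applies to both $\sigma_n$ and $\sigma_{n+1}$. By (\ref{small}), $\|q_j\|$ and $2^j\|S^2q_j\|$ are at most $\delta_j2^{-J_{n-1}/4}$ there. Also $2^j\|Sq_j\|^2=2^{-j}\delta_j^2$. Hence
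\begin{equation}\label{sumq}
\sum_j\big(\|q_j\|+2^j\|S^2q_j\|+2^j\|Sq_j\|^2\big)<+\infty .
\end{equation}
In particular $Q$ is bounded. This completes the definition of the problem, which depends only on $\kappa_1$ and $\kappa_2$.

For $R\geq2$, let $\eta:[0,+\infty)\to\ell^2$ start at $Re_1$ and run through the segments $[Ra_{j-1},Ra_j]$ in order, spending time $R2^j$ at constant speed on segment $j$. Let $q(t)=q_j$ while $\eta(t)$ is on that segment. Then $\eta'(t)=-Sq(t)$ almost everywhere, and $\|\eta(t)\|\geq R/\sqrt2$.

\begin{lemma}\label{lem-gap}
For every $R\geq2$, the nonnegative function
\[
\mathcal G(t)=h(S\eta(t))+h^*(q(t))-\langle q(t),S\eta(t)\rangle
\]
is integrable on $[0,+\infty)$.
\end{lemma}

\begin{proof}
We first note that $\langle a_{i-1}-a_i,a_m\rangle\le0$ for $m\geq i$. If $i$ and $m$ are in the same stage, this is the monotonicity of the cosine. Suppose that $i$ is in stage $n$ and $m$ is in a later stage. Then $a_m$ has nonnegative coordinates and is orthogonal to $e_n$, while the only positive coordinate of $a_{i-1}-a_i$ is the $n$th.

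Let $j$ be in stage $n$, and let $a\in[a_{j-1},a_j]$. For $i<j$, the preceding observation gives $\langle q_i,Sa\rangle\le0$. For $i\geq j$, the chord $a_{i-1}-a_i$ is orthogonal to the midpoint $(a_{i-1}+a_i)/2$, which lies within distance $(i-j+1)\delta_j$ of $a$. Hence
\[
|\langle q_i,Sa\rangle|\le2^{-i}(i-j+1)\delta_j^2\le2^{-j}\delta_j^2\qquad(i\geq j).
\]
Now $h(x)\le\sup_{q\in Q}\langle q,x\rangle+\chi_2(x)$, and $h^*(q_j)\le\chi_1(q_j)$ by (\ref{infconv}). When $\eta(t)=Ra$ is on segment $j$, it follows that
\[
\mathcal G(t)\le2R\,2^{-j}\delta_j^2+\chi_2(RSa)+\chi_1(q_j).
\]
Here $\|Sa\|\le\max\{\sigma_n,\sigma_{n+1}\}$ and $\|q_j\|\le R2^{-j}/\min\{\sigma_n,\sigma_{n+1}\}$. For large $n$, (\ref{cost}) bounds each of the last two terms by $R^22^{-j}2^{-W_n}$. The integral of $\mathcal G$ over stage $n$ is then at most
\[
\frac{8R^2}{W_n}+2R^3W_n2^{-W_n}.
\]
This is summable by (\ref{sumW}).
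\end{proof}

\subsection{Proof and discussion}

\begin{proof}[Proof of Theorem \ref{thm-neg}]
Part (i) is Lemma \ref{lem-class}. For (ii), fix $\gamma,\alpha,\underline\lambda,\overline\lambda,\Gamma$. Take $\Gamma_1$ from Lemma \ref{lem-stable} and set $R=4\sqrt{\Gamma_1+1}$. For an integer $n$ to be chosen, let $w^1=(0,Re_n)$ and
\[
v^1=\arg\min_v\Big\{G(v)+\langle w^1,Nv\rangle+\frac\gamma2\|Nv\|^2\Big\},\qquad y^1=w^1+\gamma Nv^1 .
\]
This start is consistent, and $\xi^1=z^1=w^1$. Consider any admissible run from it. In this proof, $C$ is independent of $n$ and of the run.

By Lemma \ref{lem-stable} and (\ref{energy}),
\begin{equation}\label{apriori}
\sup_k\|\xi^k\|\le C,\qquad\sum_k\big(\|r^k\|^2+\|d^k\|^2\big)\le C .
\end{equation}
By (\ref{opt}), $\langle y^k,-Nv^k\rangle=G(v^k)+G^*(-N^*y^k)\geq0$. Since $z^k=y^k-\gamma Nv^k$, it follows that $\gamma\|v^k\|\le\gamma\|Nv^k\|\le\|z^k\|\le C$.

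Let $T_1$ be the time at which $\eta=Re_n$, and let $T_{k+1}=T_k+2\gamma\tau_k$. Let $\xi(t)$ be the piecewise linear curve with $\xi(T_k)=\xi^k$, so that $\xi'=-r^k/(2\gamma)$ on $(T_k,T_{k+1})$. Put
\[
\hat y(t)=(0,\eta(t)),\qquad V(t)=\|\xi(t)-\hat y(t)\|^2 .
\]
Then $V(T_1)=0$. Fix $t\in(T_k,T_{k+1})$ at which $\eta$ is differentiable, and omit the argument $t$. By (\ref{fg}), the inequality $h\geq\langle q,\cdot\rangle-h^*(q)$ and $x^k=y^k-r^k$,
\[
\gamma^{-1}\big(f(x^k)+g(y^k)\big)\geq2\langle Sq,y_2^k\rangle+\langle Mq,r^k\rangle-2h^*(q).
\]
Since $(f+g)(\hat y)=2\gamma h(S\eta)$, inequality (\ref{anchor}) gives
\[
\gamma^{-1}\langle r^k,z^k-\hat y\rangle\geq\gamma^{-1}\|r^k\|^2+2\langle Sq,y_2^k-\eta\rangle+\langle Mq,r^k\rangle-2\mathcal G .
\]
We insert this into $V'=-\gamma^{-1}\langle r^k,\xi-\hat y\rangle+2\langle Sq,\xi_2-\eta\rangle$ and use $z_2^k-y_2^k=\gamma Sv^k$. The result is
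\begin{equation}\label{Vprime}
\begin{aligned}
V'\le{}&-\gamma^{-1}\big(\|r^k\|^2+\langle r^k,\xi-z^k\rangle\big)+2\mathcal G\\
&+2\gamma\langle Mq,\xi'\rangle+2\gamma\langle S^2q,v^k\rangle+2\langle Sq,\xi_2-z_2^k\rangle .
\end{aligned}
\end{equation}

We integrate (\ref{Vprime}) from $T_1$ to $T_m$, term by term. The mean of $\xi$ over $[T_k,T_{k+1}]$ is $\xi^k-\tau_kr^k/2$. So the first term integrates to $-\sum_{k<m}\Delta_k$, which is at most $\Gamma_1$. In the third term, $q$ is constant on each segment of the polygon and $\xi$ is bounded, so segment $j$ contributes at most $C\|q_j\|$. In the fourth term, segment $j$ contributes at most $C2^j\|S^2q_j\|$. For the fifth, we use $\|\xi-z^k\|\le C(\|r^k\|+\|d^k\|)$, the Cauchy--Schwarz inequality and (\ref{apriori}). Altogether, for every $m$,
\[
V(T_m)\le\Gamma_1+2\int_{T_1}^{\infty}\mathcal G\,dt+C\sum_{j>J_n}\big(\|q_j\|+2^j\|S^2q_j\|\big)+C\Big(\sum_{j>J_n}2^j\|Sq_j\|^2\Big)^{1/2}.
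\]
By Lemma \ref{lem-gap} and (\ref{sumq}), the last three terms tend to $0$ as $n\to+\infty$. Choose $n$ so that their sum is at most $1$. This choice does not depend on the run. Then $V(T_m)\le R^2/16$, and
\[
\|\xi^m\|\geq\frac R{\sqrt2}-\frac R4>1\qquad\text{for all }m .
\]
Theorem \ref{thm-pos}(i) and its proof give $y^m\rightharpoonup0$ and $\|\xi^m-y^m\|\to0$. Hence $\liminf_m\|y^m\|\geq1$.
\end{proof}

\begin{remark}
If $\kappa(t)=\exp(\log^\omega(1/t))$ for small $t$, with $\omega>0$, then $I(\kappa)=+\infty$ exactly when $\omega\le1/2$. Every power of $\log(1/t)$ is therefore harmless, while $\kappa(t)=t^{-\epsilon}$ near $0$ allows a counterexample for every $\epsilon>0$.
\end{remark}

\begin{remark}
The loss can be placed entirely on either side. With $\kappa_2\equiv2$, both conjugates in the counterexample are strongly convex, so $F$ and $G$ have Lipschitz gradients. Thus the assumption on $F$ and $G$ themselves cannot be dropped from Theorem \ref{thm-pos}(ii). With $\kappa_1\equiv2$, both objective functions are strongly convex and both conjugates are still uniformly convex.
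\end{remark}

\section{Conclusions}

We have determined how far uniform convexity improves the weak convergence of the multipliers in the inertial ADMM of \cite{YT20}. Consider problems that have a saddle point, objective functions in $\mathcal C(\kappa_1,\kappa_2)$ and arbitrary bounded constraint operators. For admissible parameters, strong convergence holds throughout this class exactly when the integral (\ref{integral}) diverges. The threshold does not depend on the penalty parameter, and it is the same for the classical, the relaxed and the inertial method. We have not determined the threshold for a fixed pair $M,N$ for which $\ran A$ is not closed.

\end{document}
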